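# MODAL ADDITIVE MODELS: THE SAMPLE COMPLEXITY OF STRUCTURE IDENTIFICATION WITH PLANNED DESIGNS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A modal additive model writes the conditional mode as a sum of functions of disjoint groups of variables. We determine, up to logarithmic factors, how many observations are needed to find these groups among $d$ variables when the inputs may be chosen freely before any response is seen. Let $\Delta$ be the least modal risk, under a product measure, that is lost by splitting a true group. Suppose that the noise density and its second derivative are bounded, and that the density falls off quadratically from its mode. For input-dependent noise and targets with bounded coordinate differences, the optimal sample size is $(d/\Delta)^{5/2}$. For identically distributed noise and arbitrary square integrable targets, it is $d^2/\Delta$. The upper bounds are attained in polynomial time, with no condition on smoothness or group size. The lower bounds hold for the uniform measure, large $d$, and $\Delta$ below an absolute constant. They cover every estimator and every such design, including independent sampling from any distribution.

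*2020 Mathematics Subject Classification.* Primary: 68T05; Secondary: 62G08, 62K05.

*Key words and phrases.* Structure identification, modal regression, additive model, minimax lower bound, experimental design.

## 1. Introduction

Group additive models allow arbitrary interactions within groups of variables and none between groups. The groups are rarely known in advance. Pan and Zhu [17] selected them by penalized kernel least squares. Gong, Xu and Chen [9] replaced the squared loss by the modal risk of [7] in order to handle heavy-tailed noise. Their Theorem 4.2 states that a structure which splits a true group loses a positive amount of modal risk, and their Theorem 4.3 deduces selection consistency. Both statements concern a fixed dimension $d$. We ask how fast $d$ can grow with the sample size when the loss is at least $\Delta$.

To find a limit that applies to every method, we let the statistician choose the inputs as well as the estimator. Detecting interactions from chosen inputs is a familiar task in sensitivity analysis [8, 13] and in optimization [15], where it is done with four-point differences. The closest theory is due to Bogdanov and Wang [2]. For noiseless $\mathbb Z_q$-valued functions, they test whether an additive split exists, at Hamming distance $\epsilon$, with $O(d^3/\epsilon)$ non-adaptive evaluations. They also prove a lower bound of $\Omega(d)$.

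Modal noise adds a difficulty. Locating a single mode to accuracy $\eta$ takes about $\eta^{-5}$ observations [1, 11], and a cruder estimate has a bias that averaging does not remove. An interaction with gap $\Delta$ can be spread over order $d^2$ pairs, each with a difference of size $\sqrt\Delta/d$. Resolving one such difference directly would take about $d^5\Delta^{-5/2}$ observations. We show that the correct power of $d$ is $5/2$.

Under the noise conditions of Section 4, and up to logarithmic factors, our contributions are as follows.

- We prove that every planned design needs $(d/\Delta)^{5/2}$ observations, even for bounded targets and strongly log-concave noise. Small changes in the shape of the noise make an additive target look like a non-additive one.
- We attain this bound in polynomial time for targets with bounded coordinate differences. The method averages differences over nearby inputs, which suppresses the bias more than the signal.
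- We show that the optimal sample size is $d^2/\Delta$ when the noise does not depend on the input and the target is unrestricted.

Both lower bounds use a random split of the coordinates to hide distant pairs of inputs, as in non-adaptive property testing [4, 16]. The first also uses the duality between polynomial inequalities and moment matching [4, 12]. The second uses random tree embeddings [6].

Section 2 sets up the problem, and Section 3 introduces the contrasts that we estimate. Section 4 states the main results, Section 5 gives the algorithm, and Section 6 concludes. The remaining proofs are in the appendix.

## 2. Preliminaries

### 2.1. Modal regression

Let $\rho$ be a known product probability measure on $\mathcal X=\mathcal X_1\times\cdots\times\mathcal X_d$, where $d\ge3$. An observation at $x$ is
$$Y=f^*(x)+\varepsilon,$$
where $f^*\in L^2(\rho)$ and $\varepsilon$ has a density $p(\cdot|x)$ with mode zero. Given the inputs, the errors are independent. A *model* is a pair $(f^*,p)$. The modal risk, which $f^*$ maximizes, is
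$$\mathcal R(f)=\int p\big(f(x)-f^*(x)\,\big|\,x\big)\,d\rho(x).$$

### 2.2. Group additive structures

For a partition $G$ of $[d]=\{1,\dots,d\}$, let $L^2_G$ consist of the sums $\sum_{u\in G}g_u(x_u)$ with square integrable terms. The partition is *amiable* if $f^*\in L^2_G$.

Write $f=\sum_{U\subseteq[d]}f_U$ for the orthogonal ANOVA decomposition in $L^2(\rho)$. The finest amiable partition $G^*$ is called the *intrinsic structure*. Its groups are the connected components of the hypergraph $\{U:f^*_U\ne0\}$.

A set $S\subset[d]$ is *splitting* if it is not a union of groups of $G^*$. Put
$$V_S(f)=\sum_{U\cap S\ne\emptyset,\ U\cap S^c\ne\emptyset}\|f_U\|^2,\qquad \Delta_S=\mathcal R(f^*)-\sup_{g\in L^2_{\{S,S^c\}}}\mathcal R(g).$$
The *gap* of the model is the minimum of $\Delta_S$ over splitting sets, or $\infty$ if there are none. Every non-amiable partition has a splitting block, so the gap is the least loss of modal risk over all non-amiable partitions.

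### 2.3. Planned designs

A *planned procedure* of size $n$ draws inputs $(x_1,\dots,x_n)$ from any joint distribution that does not depend on the model. Repeated inputs are allowed. It then observes the responses and returns a partition $\hat G$.

Throughout, $0<\Delta\le1$ and $L=\log(d/\Delta)$.

## 3. Contrasts for structure identification

Let $X,X'$ be independent with law $\rho$. Let $X^S$ be $X$ with the coordinates in $S$ taken from $X'$. For disjoint $S,T$, define
$$D_{S,T}f(X,X')=f(X)-f(X^S)-f(X^T)+f(X^{S\cup T}).$$
We call the four inputs the *corners* of the contrast, and write $D_{ij}$ for $D_{\{i\},\{j\}}$. If $i$ and $j$ lie in different groups of $G^*$, then $D_{ij}f^*=0$ almost surely. Orthogonality gives
$$\mathbb E(D_{S,T}f)^2=4\sum_{U\cap S\ne\emptyset,\ U\cap T\neq\emptyset}\|f_U\|^2.\tag{1}$$

The modal risk saturates for large errors, so we also use
$$I_f(S,T)=\mathbb E\,\psi(D_{S,T}f),\qquad \psi(t)=1-e^{-t^2/2}.$$

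**Proposition 1.** *For disjoint $S,T$, we have $I_f(S,T)\le\sum_{i\in S,\,j\in T}\mathbb E\,\psi(D_{ij}f)$.*

Let $K=\lceil\log_2d\rceil$ and $\mathcal K=\{2,4,\dots,2^K\}$. For $k\in\mathcal K$, obtain $Z$ from $X$ by resampling each coordinate outside $\{i,j\}$ independently with probability $1-e^{-1/k}$. The *smoothed contrast* is
$$\bar D^k_{ij}f=\mathbb E\big[D_{ij}f(Z,X')\,\big|\,X,X'\big].\tag{2}$$
This smoothing is the usual noise operator [14].

**Proposition 2.** *For $f,u\in L^2(\rho)$ and $S\subset[d]$,*
$$\sum_{k\in\mathcal K}\frac1k\sum_{i\in S,\,j\notin S}\mathbb E(\bar D^k_{ij}f)^2\ge\frac{V_S(f)}4,\tag{3}$$
*and for every $k\in\mathcal K$,*
$$\sum_{i<j}\mathbb E(\bar D^k_{ij}u)^2\le2k^2\|u\|^2.\tag{4}$$

At some scale $k$, the signal across a splitting set is therefore about $k\Delta$. A bias of size $\eta$ contributes at most about $k^2\eta^2$ over all pairs together. This suggests estimating modes to accuracy $\sqrt{\Delta/k}$, which is never of smaller order than $\sqrt{\Delta/d}$.

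## 4. Theoretical assessment

Fix constants $M\ge1$ and $0<b\le1$. Below, $C$ and $c$ are positive constants depending only on $M$ and $b$. In the lower bounds they are absolute.

**Assumption 1.** Each $p(\cdot|x)$ is twice continuously differentiable, with $p\le M$ and $|p''|\le M$.

**Assumption 2.** For all $t$ and $x$, $\;p(0|x)-p(t|x)\ge b\min(t^2,1)$.

**Assumption 3.** Changing one coordinate of $x$ changes $f^*(x)$ by at most $1$.

Assumption 1 is the density condition used in [9]. Assumption 2 makes the uniqueness of the mode quantitative. No moments, symmetry or regularity in $x$ are required of the noise.

**Proposition 3.** *Under Assumptions 1 and 2, if $S'\subseteq S$ and $T'\subseteq S^c$, then*
$$\frac b{16}\,I_{f^*}(S',T')\le\Delta_S\le2M\,I_{f^*}(S,S^c)\le4M\,V_S(f^*).$$

*Proof.* The assumptions and Taylor's formula give
$$b\,\psi(t)\le p(0|x)-p(t|x)\le M\min(1,t^2/2)\le2M\psi(t).$$
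For almost every $x'$, the function $f^*-D_{S,S^c}f^*(\cdot,x')$ belongs to $L^2_{\{S,S^c\}}$. Averaging its loss over $x'$ proves the second inequality. The third follows from (1).

For a standard normal variable $\xi$,
$$\psi(s-t)=\tfrac12\mathbb E|e^{\mathrm i\xi s}-e^{\mathrm i\xi t}|^2.\tag{5}$$
Hence $\sqrt\psi$ is subadditive. Every $g\in L^2_{\{S,S^c\}}$ has $D_{S',T'}g=0$, so $I_{f^*}(S',T')\le16\,\mathbb E\psi(f^*-g)$. This proves the first inequality. ∎

Our main result is the following lower bound.

**Theorem 4.1.** *There are absolute constants $c_0,d_0>0$ with the following property. Let $\rho$ be uniform on $[-1,1]^d$, with $d\ge d_0$, and let $\Delta\le c_0$. For every planned procedure of size*
$$n\le c_0\,(d/\Delta)^{5/2}L^{-8},$$
*there is a model with gap at least $\Delta$ for which $\mathbb P(\hat G\ne G^*)>1/3$. The model satisfies Assumptions 1–3 with $M=1$ and $b=1/12$. Moreover, $f^*\in C^\infty$, $|f^*|\le1/2$, and $(\log p(\cdot|x))''\le-1/2$ for all $x$.*

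**Theorem 4.2.** *Let $\rho$ be any product measure. Algorithm 1 is a planned procedure of size*
$$n\le C\,(d/\Delta)^{5/2}L^{11}.$$
*It returns $G^*$ with probability at least $2/3$ for every model that satisfies Assumptions 1–3 and has gap at least $\Delta$.*

**Remark 1.** A majority vote over $O(\log(1/\alpha))$ runs reduces the error probability to $\alpha$. Thus $d\approx\Delta n^{2/5}$ is, up to logarithms, the largest dimension in which selection can be uniformly consistent over this class. Theorem 4.1 applies in particular to the independent sampling of [9], but does not contradict consistency for fixed $d$. Its examples have groups of size proportional to $d$, and their derivatives are not uniformly bounded.

**Theorem 4.3.** *Suppose that $p(\cdot|x)$ does not depend on $x$.*

*(i) For every product measure $\rho$, there is a polynomial-time planned procedure of size $n\le Cd^2L^3/\Delta$ that returns $G^*$ with probability at least $2/3$ whenever Assumptions 1 and 2 hold and the gap is at least $\Delta$.*

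*(ii) Let $\rho,d,\Delta$ be as in Theorem 4.1. Every planned procedure of size $n\le c_0d^2/(\Delta L^4)$ fails with probability greater than $1/3$ for some model with standard normal noise, $f^*\in C^\infty$ and gap at least $\Delta$.*

**Remark 2.** Neither part imposes Assumption 3, and the examples in (ii) have large components. Part (i) and Theorem 4.1 together show that dependence of the noise on the input raises the power of $d$.

**Remark 3.** In the noiseless setting of [2], replace $\psi(t)$ by $\mathbf 1\{t\ne0\}$. Proposition 1 then follows by telescoping. Lemma A.2 shows that $O(d^2\epsilon^{-1}\log d)$ random contrasts give a one-sided non-adaptive test for a split into two parts, in place of $O(d^3/\epsilon)$.

## 5. Algorithm

For $0<\gamma\le8d^2$, let $\mathcal A(\gamma)$ be the set of $a\in\{1,\frac12,\frac14,\dots\}$ with $a^2\ge\gamma/(8d^2)$. For such $a$, put
$$N(\gamma,a)=\lceil4d^2a^2/\gamma\rceil\le8d^2a^2/\gamma.$$
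Set
$$\kappa=\frac{\Delta}{64MK},\qquad R=\lceil3\log(12d)\rceil,\qquad \mathcal J=\{(k,a):k\in\mathcal K,\ a\in\mathcal A(k\kappa)\}.$$
Then $|\mathcal J|\le CL^2$. Let $\tau_k$ be the largest integer power of two with
$$\tau_k^2\le\frac{\kappa}{132\,k\,|\mathcal J|\,R}.\tag{6}$$
Let $C_1$ be a sufficiently large constant.

**Algorithm 1: Identification by smoothed contrasts**

Start from the empty graph on $[d]$. In each of $R$ rounds, and for each $(k,a)\in\mathcal J$, run $N(k\kappa,a)$ independent copies of the following test.

1. Put $\tau=\max(a,\tau_k)$ and $m=\lceil C_1L\tau^2/a^2\rceil$.
2. Draw a uniform pair $\{i,j\}$ and inputs $X,X'$. Given these, draw independent copies $Z_1,\dots,Z_m$ of the point $Z$ in (2).
3. At each corner of each $D_{ij}f^*(Z_t,X')$, take $\lceil C_1L\tau^{-5}\rceil$ fresh observations. Estimate the mode by Lemma A.1 with $\eta=\tau/10$. Call the resulting contrasts $\hat D_1,\dots,\hat D_m$.
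4. Add the edge $\{i,j\}$ if $\max_t|\hat D_t|\ge\tau/2$ or $|m^{-1}\sum_t\hat D_t|\ge a/2$.

Return the connected components.

No input depends on a response. Given a sampler for $\rho$, the running time is polynomial in $d/\Delta$.

## 6. Conclusion

Under Assumptions 1–3, the gap in modal risk and the dimension determine the worst-case cost of structure identification by planned designs: it is $(d/\Delta)^{5/2}$ up to logarithms. We have not determined the logarithmic factors, whether Theorem 4.2 needs Assumption 3, or the optimal cost when inputs may depend on earlier responses.

## Appendix

### A. Basic lemmas

The first lemma is a standard bound for the histogram mode; compare [1].

**Lemma A.1.** *Let Assumptions 1 and 2 hold, and let $0<\eta\le1$. Given $\ell$ observations at $x$, take the midpoint of the fullest bin in a histogram of width $h=\eta\sqrt{b/(4M)}$. Its distance from $f^*(x)$ exceeds $\eta$ with probability at most $C\eta^{-1}e^{-c\ell\eta^5}$.*

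*Proof.* Put $p_0=p(0|x)\in[b,M]$. The bin containing the mode has probability at least $h(p_0-b\eta^2/8)$. A bin whose midpoint is more than $\eta$ from the mode has probability at most $\pi=h(p_0-b\eta^2/4)$.

Collect these distant bins greedily into at most $2/\pi+1\le C/\eta$ classes, each of probability at most $\pi$. Apply Bernstein's inequality to each class and to the bin containing the mode, with deviation $hb\eta^2/16$ and variance at most $Mh$. ∎

**Lemma A.2.** *In each of $R$ independent rounds, draw a random set of edges lying within groups of $G^*$. Suppose that in each round, each splitting set has an outgoing edge with probability at least $1-1/e$. Then the components of the resulting graph are $G^*$ with probability at least $11/12$.*

*Proof.* Let $Q$ be the current number of components minus $|G^*|$. At least $Q$ components are splitting. A round lowers $Q$ by at least half the number of components that receive an outgoing edge. It therefore multiplies $\mathbb EQ$ by at most $0.7$. Finally, $0.7^Rd\le1/12$. ∎

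For $v\neq0$, let $\langle v\rangle$ be the largest integer power of two not exceeding $\min(1,|v|)$. Put $\langle0\rangle=0$.

**Lemma A.3.** *If random variables $W_{ij}$ satisfy $\sum_{i\in S,j\notin S}\mathbb E\min(4,W_{ij}^2)\ge\gamma$, then*
$$\sum_{a\in\mathcal A(\gamma)}N(\gamma,a)\binom d2^{-1}\sum_{i\in S,j\notin S}\mathbb P(\langle W_{ij}\rangle=a)\ge1.$$

*Proof.* We have $\min(4,v^2)\le4\langle v\rangle^2$. There are at most $d^2/4$ pairs, so the values with $\langle W_{ij}\rangle\notin\mathcal A(\gamma)$ contribute at most $\gamma/8$ to the assumed sum. Hence
$$\sum_{a\in\mathcal A(\gamma)}a^2\sum_{i\in S,j\notin S}\mathbb P(\langle W_{ij}\rangle=a)\ge\gamma/8.$$
Now use $N(\gamma,a)\binom d2^{-1}\ge8a^2/\gamma$. ∎

The next lemma is a local perturbation of the kind used in lower bounds for mode estimation [11]. Let $\varphi$ be the standard normal density.

**Lemma A.4.** *There is an absolute $\eta_0>0$ such that, whenever $|v|\le\eta\le\eta_0$, some smooth density $q_v$ has mode $v$ and satisfies*
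$$(\log q_v)''\le-\tfrac12,\qquad \chi^2(q_v,\varphi)\le C\eta^5.$$
*The density $q_v(v+\cdot)$ satisfies Assumptions 1 and 2 with $M=1$ and $b=1/12$.*

*Proof.* Fix an odd, smooth, compactly supported $\zeta$ with $\zeta(y)=y$ on $[-1,1]$. By dilation, we may assume $|\zeta''|\le1/8$. Put
$$s(y)=\frac{v\eta}{1-v^2}\,\zeta(y/\eta),\qquad q_v=\varphi\,(1+s).$$
For small $\eta_0$, we have $|s|,|s'|\le1/10$ and $|s''|\le1/4$. Since $s$ is odd, $q_v$ is a density. These bounds also give $q_v\le1$, $|q_v''|\le1$ and $(\log q_v)''\le-1/2$.

Since $s'(v)/(1+s(v))=v$, the mode is $v$. Therefore
$$q_v(v)-q_v(v+t)\ge\varphi(0)(1-e^{-t^2/4})\ge\min(t^2,1)/12.$$
Finally, $\chi^2(q_v,\varphi)=\int s^2\varphi\le C\eta^5$. ∎

**Lemma A.5.** *For every integer $r\ge1$, there are nonnegative measures $\mu_0,\mu_1$ on $[-1,1]$, each of mass at most $r^2$, such that*
$$\int y^t\,d\mu_1(y)-\int y^t\,d\mu_0(y)=t,\qquad t=0,1,\dots,r.$$

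*Proof.* Markov's polynomial inequality [3] states that $|Q'(1)|\le r^2\max_{[-1,1]}|Q|$ when $\deg Q\le r$. By the Hahn–Banach and Riesz theorems, the functional $Q\mapsto Q'(1)$ is represented by a signed measure of total variation at most $r^2$. Take its positive and negative parts. ∎

Call a partition $\{A,B\}$ of $[d]$ *$r$-separating* for $\mathcal Z\subset\{\pm1\}^d$ if any two points of $\mathcal Z$ that agree on $A$, or agree on $B$, are within Hamming distance $r$.

**Lemma A.6.** *If $\{A,B\}$ is $r$-separating for $\mathcal Z$ and $|\mathcal Z|\le n$, there are matrix-valued functions $\alpha,\beta$ such that, in the Frobenius norm,*
$$\|z_Az_B^\top-\alpha(z_A)-\beta(z_B)\|\le Cr\log(2n)\qquad(z\in\mathcal Z).$$

*Proof.* Join two points of $\mathcal Z$ if they agree on $A$ or on $B$. On directed edges, define the antisymmetric function $\omega(z,z')=(z'_A-z_A)z_B^\top$.

Consider a closed walk of length $\ell$ in which coordinate $i$ changes $n_i$ times. The $(i,j)$ entry of the sum of $\omega$ along the walk is at most $2n_i$ in absolute value. Summation by parts also bounds it by $2n_j$. Thus
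$$\Big\|\sum\omega\Big\|^2\le4\sum_{i\in A}n_i\sum_{j\in B}n_j\le(r\ell)^2.\tag{7}$$

We use the following theorem [6], with Steiner points removed by [10]. Every metric $\mathrm d$ on at most $n$ points admits a random weighted tree $T$ on the same points such that $\mathrm d_T\ge\mathrm d$ and $\mathbb E\,\mathrm d_T\le C\log(2n)\,\mathrm d$.

Apply it to the graph metric of each component, and replace each tree edge by a shortest path. Let $\Phi_T(z)$ be the sum of $\omega$ along the resulting walk from a root to $z$. Put $\Phi=\mathbb E\Phi_T$. An edge $(z,z')$ closes a walk of length at most $1+\mathrm d_T(z,z')$, so (7) gives
$$\|\omega(z,z')-\Phi(z')+\Phi(z)\|\le Cr\log(2n).$$

Hence $\Phi$ varies by at most $Cr\log(2n)$ among points with the same $z_A$. The same holds for $z_Az_B^\top-\Phi(z)$ among points with the same $z_B$. Define $\alpha$ and $\beta$ by evaluating these two functions at one representative of each class. ∎

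### B. Proof of Proposition 1

Condition on $X_S,X'_S$, and put $h=f(X_S,\cdot)-f(X'_S,\cdot)$. Condition also on $\xi$ and on the coordinates outside $S\cup T$. The Efron–Stein inequality [5], applied to $H=e^{\mathrm i\xi h}$, gives
$$\mathbb E|H(X)-H(X^T)|^2\le\sum_{j\in T}\mathbb E|H(X)-H(X^{\{j\}})|^2.$$
By (5), averaging yields $I_f(S,T)\le\sum_{j\in T}I_f(S,\{j\})$. Repeat the argument in the first set. ∎

### C. Proof of Proposition 2

Resampling multiplies the component $f_U$ by $e^{-|U\setminus\{i,j\}|/k}$ in conditional expectation. By (1),
$$\mathbb E(\bar D^k_{ij}f)^2=4\sum_{U\ni i,j}e^{-2(|U|-2)/k}\|f_U\|^2.$$

Suppose $U$ meets both $S$ and $S^c$. Choose $k\in\mathcal K$ with $k/2<|U|\le k$. Then $U$ contains at least $|U|-1\ge k/2$ crossing pairs. Its coefficient on the left of (3) is at least $2e^{-2}>1/4$.

The coefficient of $\|u_U\|^2$ on the left of (4) is at most $2e^2|U|^2e^{-2|U|/k}\le2k^2$. ∎

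### D. Proofs of Theorems 4.1–4.3

We begin with three steps shared by the two lower bounds. Fix a planned procedure, and put
$$\theta^2=1152\Delta,\qquad r=\lceil\log_2(100n^2)\rceil\le CL.$$
Take $c_0$ small enough that $\theta\le1/10$.

*Passing to signs.* Give a coordinate the sign $1$ if it is positive and $-1$ otherwise. Let $\mathcal Z$ be the set of sign vectors of the design. Choose $\delta>0$ so small that $d\delta\le\theta^2/30$ and, with probability at least $0.99$, no design coordinate lies in $(0,\delta)$.

Let $\sigma$ be smooth and nondecreasing, equal to $-1$ on $(-\infty,0]$ and to $1$ on $[\delta,\infty)$. For a function $F$ on $\{\pm1\}^d$, use its multilinear extension to define
$$\tilde F(x)=F(\sigma(x_1),\dots,\sigma(x_d)).$$
Then $\tilde F$ is smooth, $\|\tilde F\|_\infty\le\|F\|_\infty$, and $|I_{\tilde F}-I_F|\le d\delta$, where $I_F$ refers to uniform signs.

Suppose that every splitting set $S$ of $F$ satisfies
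$$I_F(S',T')\ge\theta^2/5\quad\text{for some }S'\subseteq S,\ T'\subseteq S^c.\tag{8}$$
Then $\tilde F$ has the same intrinsic structure as $F$. By Proposition 3 with $b=1/12$, its gap is at least $\theta^2/(6\cdot192)=\Delta$.

*A random split.* Independently of the design, draw $A$ uniformly among the subsets with $d/4\le|A|\le3d/4$. Put $B=A^c$. For large $d$, these are at least half of all subsets. Two points at distance $t$ therefore agree on $A$ with probability at most $2^{1-t}$, and likewise on $B$. So $\{A,B\}$ is $r$-separating for $\mathcal Z$ with probability at least $0.98$.

*Reduction to testing.* We construct two random models, indexed by $\nu=0,1$ and independent of the design. With probability at least $0.99$, each will meet the requirements of the theorem, with structure $\{A,B\}$ for $\nu=0$ and $\{[d]\}$ for $\nu=1$.

If the procedure always had error at most $1/3$, its probabilities of returning $\{[d]\}$ under the two would differ by at least $1/3-0.02$. It therefore suffices to bound the total variation distance between the two laws of the data by $1/4$.

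**Proof of Theorem 4.1.**

*Step 1: the targets.* Take independent standard normal variables $g_0(z_B)$ and $g_i(z_B)$ for all $i\in A$ and all $z_B$. Define
$$H_0(z)=g_0(z_B),\qquad H_1(z)=|A|^{-1/2}\sum_{i\in A}z_i\,g_i(z_B),$$
$$F_\nu(z)=\theta\Big(2\prod_{i\in A}z_i+2\prod_{j\in B}z_j+\sin H_\nu(z)\Big).$$
The target is $f^*=\tilde F_\nu$. Since $|F_\nu|\le1/2$, Assumption 3 holds. Also $\psi(t)\ge t^2/5$ on $[-2,2]$, so (1) gives $I_{F_\nu}(S,S^c)\ge\frac45V_S(F_\nu)$. To check (8), it is enough to show $V_S(F_\nu)\ge\theta^2/4$.

The Fourier coefficients of $F_\nu$ at $A$ and at $B$ are at least $\theta$. Hence $V_S(F_\nu)\ge\theta^2$ whenever $S$ splits $A$ or $B$. Since $F_0$ is additive over $\{A,B\}$, it has this structure and satisfies (8).

For $F_1$, it remains to treat $S=A$. The function $h=\sin H_1$ is odd in $z_A$, so
$$V_A(F_1)=\theta^2\big(\|h\|^2-\|\mathbb E_{z_B}h\|^2\big).$$
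The fields $h(\cdot,z_B)$ are independent and centered. Thus $\|h\|^2$ is an average of $2^{|B|}$ independent variables in $[0,1]$, each with mean $(1-e^{-2})/2>0.43$. The subtracted term has expectation at most $2^{-|B|}$. For large $d$, it follows that $V_A(F_1)\ge\theta^2/4$ with probability at least $0.99$.

*Step 2: small perturbations make the targets agree in law.* Take $\mu_0,\mu_1$ from Lemma A.5. Let $P_\nu$ be a centered Gaussian field, independent of $H_\nu$ and independent across different values of $z_B$. For points with the same $z_B$ at Hamming distance $t$, let its covariance be
$$\frac2{|A|}\int y^t\,d\mu_\nu(y).$$
This is a valid covariance because, for $|y|\le1$, the kernel
$$y^t=\prod_{i\in A}\Big(\frac{1+y}2+\frac{1-y}2z_iz_i'\Big)$$
is positive semidefinite.

At two such points, $H_0$ has covariance $1$ and $H_1$ has covariance $1-2t/|A|$. For $t\le r$, Lemma A.5 gives
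$$1-\frac{2t}{|A|}+\frac2{|A|}\int y^t\,d\mu_1=1+\frac2{|A|}\int y^t\,d\mu_0.$$
Consequently, whenever $\{A,B\}$ is $r$-separating, the restrictions of $H_0+P_0$ and $H_1+P_1$ to $\mathcal Z$ have exactly the same law.

The variance of $P_\nu(z)$ is at most $8r^2/d$. Put
$$\eta=4\theta r\sqrt{\log(200n)/d}\le CL^{3/2}\sqrt{\Delta/d},$$
and let $w_\nu$ be the function
$$\theta\big(\sin(H_\nu+P_\nu)-\sin H_\nu\big)$$
clipped to $[-\eta,\eta]$. By the Gaussian tail bound, the clipping changes a value on $\mathcal Z$ with probability at most $0.01$. Without clipping, $F_\nu+w_\nu$ is the same function of $H_\nu+P_\nu$ for both values of $\nu$.

Allowing also for the transition intervals and for failure of separation, the laws of $\tilde F_0+\tilde w_0$ and $\tilde F_1+\tilde w_1$ on the design, taken jointly with the design, are within total variation distance $0.05$.

*Step 3: the noise absorbs the perturbations.* The bound on $n$ gives $n\eta^5\le Cc_0$. In particular, $\eta\le\eta_0$ when $c_0$ is small. With $w=\tilde w_\nu(x)$, define
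$$p(t|x)=q_{-w}(t-w).$$
By Lemma A.4, this density has mode zero and all the required properties.

The law of $Y$ at $x$ has $\chi^2$ divergence at most $C\eta^5$ from $N(\tilde F_\nu(x)+\tilde w_\nu(x),1)$. By Pinsker's inequality, replacing all $n$ responses by these normal variables changes the law of the data by at most $C\sqrt{n\eta^5}\le0.05$ in total variation.

By Step 2, the two normal experiments are within $0.05$ of each other. The original experiments are therefore within $0.15<1/4$. ∎

**Proof of Theorem 4.2.**

*Step 1: enough tests meet an interaction.* At scale $k$, write $D=D_{ij}f^*(Z_1,X')$ and put
$$W^+_{ij}=D\,\mathbf 1\{|D|\ge\tau_k\},\qquad W^-_{ij}=\mathbb E\big[D\,\mathbf 1\{|D|<\tau_k\}\,\big|\,X,X'\big].$$
Call a test with parameters $(k,a)$ *useful* if $\langle W^+_{ij}\rangle=a$ or $\langle W^-_{ij}\rangle=a$. The first case forces $a\ge\tau_k$, and the second forces $a<\tau_k$. Almost surely, the pair of a useful test lies within a group of $G^*$.

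Let $S$ be splitting. Proposition 3 gives $V_S(f^*)\ge\Delta/(4M)$. By (3), some $k\in\mathcal K$ satisfies
$$\sum_{i\in S,j\notin S}\mathbb E(\bar D^k_{ij}f^*)^2\ge4k\kappa.$$
Jensen's inequality gives
$$\mathbb E(\bar D^k_{ij}f^*)^2\le2\,\mathbb E(W^+_{ij})^2+2\,\mathbb E(W^-_{ij})^2.$$
So for one of the two signs, $\sum_{i\in S,j\notin S}\mathbb E(W^\pm_{ij})^2\ge k\kappa$. Assumption 3 gives $|W^\pm_{ij}|\le2$.

By Lemma A.3, the expected number of useful tests crossing $S$ in a round is at least $1$. The tests are independent, so one occurs with probability at least $1-1/e$. By Lemma A.2, the useful pairs have components $G^*$ with probability at least $11/12$.

*Step 2: control of the errors.* Clip the error of each mode estimate to $[-\tau/10,\tau/10]$. When $\tau=\tau_k$, let $u_k(x)$ be the mean of the clipped error at $x$. This is a fixed function with $|u_k|\le\tau_k/10$. We claim that each of the following events has probability at least $11/12$.

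(a) No error is changed by clipping.

(b) In every test with $a<\tau_k$, we have $|\bar D^k_{ij}u_k|<a/4$.

(c) In every test with $a<\tau_k$, we have
$$\Big|\frac1m\sum_{t=1}^mT_t-W^-_{ij}-\bar D^k_{ij}u_k\Big|<a/4.$$
Here $D_t=D_{ij}f^*(Z_t,X')$, and $T_t$ is $D_t\mathbf 1\{|D_t|<\tau_k\}$ plus the signed sum of the four clipped errors.

The numbers of tests and mode estimates, as well as $1/\tau_k$, are polynomial in $d/\Delta$. For large $C_1$, (a) therefore follows from Lemma A.1 and a union bound.

Given $i,j,X,X'$, the variables $T_t$ are independent, are bounded by $2\tau_k$, and have mean $W^-_{ij}+\bar D^k_{ij}u_k$. So (c) follows from Hoeffding's inequality and a union bound.

For (b), inequality (4) bounds the failure probability of one test by
$$\frac{16}{a^2}\binom d2^{-1}\frac{2k^2\tau_k^2}{100}\le\frac{1.28\,k^2\tau_k^2}{a^2d^2}.$$
Multiplying by $N(k\kappa,a)$ gives at most $11k\tau_k^2/\kappa$. By (6), the sum over $\mathcal J$ and all rounds is at most $1/12$.

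*Step 3: the output is correct.* Assume (a)–(c). Then $|\hat D_t-D_t|\le0.4\tau$ in every test.

Suppose that $i,j$ lie in different groups. Then $|\hat D_t|\le0.4\tau$ for all $t$. If $a\ge\tau_k$, then $\tau=a$ and no edge is added. If $a<\tau_k$, then (b) and (c) make the average smaller than $a/2$ in absolute value, and again no edge is added.

Now consider a useful test. If $a\ge\tau_k$, then $|\hat D_1|\ge0.6\tau$. If $a<\tau_k$ and some $|D_t|\ge\tau_k$, then $|\hat D_t|\ge0.6\tau$. In the remaining case, $\hat D_t=T_t$ for all $t$ and $|W^-_{ij}|\ge a$, so the average exceeds $a/2$ in absolute value. Thus every useful test adds its edge.

Together with Step 1, this gives $\mathbb P(\hat G=G^*)\ge1-4/12$.

*Step 4: the sample size.* By (6), $\tau_k^2\ge c\kappa/(kL^3)$. In one round, the tests with parameters $(k,a)$ use at most
$$C\,\frac{d^2a^2}{k\kappa}\cdot\frac{L\tau^2}{a^2}\cdot\frac L{\tau^5}\le\frac{CL^2d^2}{k\kappa\tau_k^3}\le CL^{13/2}d^2k^{1/2}\kappa^{-5/2}$$
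observations. There are $O(L)$ values of $a$ and $O(L)$ rounds. Also $\sum_{k\in\mathcal K}k^{1/2}\le C\sqrt d$ and $\kappa\ge c\Delta/L$. The total is at most $C(d/\Delta)^{5/2}L^{11}$. ∎

**Proof of Theorem 4.3.**

(i) Take one response at each corner of a contrast $D=D_{ij}f^*$. Their signed sum is $D+\varepsilon_1-\varepsilon_2-\varepsilon_3+\varepsilon_4$, and the error in this sum is symmetric. Since $p(t)\ge b/2$ for $|t|\le\sqrt{b/M}$, the error has density bounded below on a fixed interval around zero.

By Hoeffding's inequality, the median of $\ell$ independent sums is therefore within $a/4$ of $D$ with probability at least $1-2e^{-c\ell a^2}$, for any $a\le1$.

Put $\gamma=\Delta/(2M)$. In each of $R$ rounds, and for each $a\in\mathcal A(\gamma)$, draw $N(\gamma,a)$ independent contrasts on uniform pairs. Estimate each with $\ell=\lceil C_1L/a^2\rceil$. Add its edge if the estimate has absolute value at least $a/2$, and return the components.

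With probability at least $11/12$, every estimate has error at most $a/4$. Then no false edge is added, and every test with $\langle D\rangle=a$ adds its edge.

Propositions 1 and 3 give, for every splitting $S$,
$$\sum_{i\in S,j\notin S}\mathbb E\min\big(4,(D_{ij}f^*)^2\big)\ge I_{f^*}(S,S^c)\ge\gamma.$$
Lemmas A.3 and A.2 now prove correctness. The sample size is at most $CR\,|\mathcal A(\gamma)|\,d^2L/\gamma\le Cd^2L^3/\Delta$.

(ii) Draw $(i,j)$ uniformly from $A\times B$. Let all values of $g(z_A)$ and $g'(z_B)$ be independent standard normal variables. Put
$$F_\nu(z)=\lambda g(z_A)+\lambda g'(z_B)+\nu\theta z_iz_j,$$
and use the target $\tilde F_\nu$ with standard normal noise.

For any two coordinates within $A$, or within $B$, the corresponding value of $I_{F_\nu}$ tends to $1/4$ in probability as $\lambda\to\infty$. Moreover,
$$I_{F_1}(\{i\},\{j\})=\psi(4\theta)/4\ge\theta^2.$$
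So for large $\lambda$, each model has the required structure and satisfies (8) with probability at least $0.99$.

Condition on $A,i,j$ and on a design that avoids the transition intervals and for which $\{A,B\}$ is $r$-separating. Let $v_{ij}\in\mathbb R^n$ list the values of $z_iz_j$ on the design. Let $E\subseteq\mathbb R^n$ be the space of value vectors of functions additive over $\{A,B\}$.

The responses have law $N(\nu\theta v_{ij},\Sigma_\lambda)$. Here $\Sigma_\lambda=\mathrm{Id}+\lambda^2\Gamma$, and $\Gamma$ is positive semidefinite with range $E$. By Pinsker's inequality, the total variation distance between the two laws is at most
$$\tfrac\theta2\big(v_{ij}^\top\Sigma_\lambda^{-1}v_{ij}\big)^{1/2}.$$
As $\lambda\to\infty$, this tends to $\frac\theta2\operatorname{dist}(v_{ij},E)$. The convergence is uniform because there are finitely many sign designs.

Lemma A.6 gives
$$\sum_{i\in A,j\in B}\operatorname{dist}(v_{ij},E)^2\le CnL^4.$$
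Average over the at least $d^2/8$ choices of $(i,j)$, and include the two exceptional events. For large $\lambda$, the laws of the data are within
$$0.04+C\theta\sqrt n\,L^2/d\le0.04+C\sqrt{c_0}$$
in total variation. This is at most $1/4$ when $c_0$ is small. ∎
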